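# On the Limits of Tuning the Oja Flow for Time-Varying Matrices and Low-Rank Kalman-Bucy Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The Oja flow used in low-rank Kalman-Bucy filters follows a moving dominant subspace when its parameter $\varepsilon$ is chosen small according to the peak speed of the eigenvectors. We determine how far this guarantee extends when only the energy $\mathcal E$ of the motion, a gap-weighted integral of the squared speed, is known. The flow starts on the dominant subspace. For any finite set of values of $\varepsilon$, we construct a rotating symmetric $2\times2$ matrix for which tracking fails, and the rank-one filter diverges, at exactly those values. For symmetric matrices of any size with a spectral gap, the failing values obey the sharp inequality $\sum 2/\varepsilon\le\mathcal E$. For the same class, we compute the worst-case ratio of expected tracking loss to energy for every probability law of $\varepsilon$, the matrix being fixed before the draw. The ratio is infinite for every deterministic choice, and its minimum under $\varepsilon\ge\varepsilon_0$ is exactly $2\varepsilon_0^2$. For normal $3\times3$ matrices with no prescribed bound on the imaginary parts of the eigenvalues, no law gives such a guarantee.

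## 1. Introduction

Low-rank Kalman-Bucy filters solve the Riccati equation only on a small subspace, which Oja's principal component flow computes online [1, 2, 3]. The flow has one parameter, $\varepsilon$. A smaller value makes it faster and also stiffer.

Ohki [4] studied this flow for a structured class of time-varying matrices. His theorem provides an $\varepsilon$ that keeps the flow near the dominant subspace, and its proof selects $\varepsilon$ from the spectral gap and the peak speed of the eigenvectors. He compares $\varepsilon=1,0.1,0.01$ numerically and recommends trading the accuracy of small values against their stiffness.

A single brief movement can make the peak speed large. It is therefore natural to ask whether a mean-square speed suffices, and what the best trade-off then is. This paper gives three answers, for a flow started on the dominant subspace.

1. **Deterministic tuning.** Any finite set can be the exact set of values of $\varepsilon$ at which tracking and filtering fail, within the class of [4] (Propositions 1 and 9). For example, $1$ and $0.01$ can succeed while $0.1$ fails. For symmetric matrices with a gap, we find the energy needed for this and the worst loss at each energy (Theorem 5).
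2. **Random tuning.** For the same symmetric class, we find the exact worst case of every law of $\varepsilon$ and an optimal law under a stiffness constraint (Theorem 6). The constants do not depend on the dimension or the rank.
3. **Nonsymmetric matrices.** For normal matrices in the class of [4], the gap and the energy give no guarantee under any law (Theorem 8).

The main tool represents the loss of any symmetric system, as a function of $\varepsilon$, by a mixture of explicit planar losses (Lemma 2). It also yields a lower bound for each individual system (Theorem 3).

Section 2 reviews earlier results. Section 3 begins with a planar rotation and proceeds to general matrices. Section 4 applies the planar construction to the filter, and Section 5 concludes.

**Notation:** $\mathrm{St}(r,n)=\{X\in\mathbb R^{n\times r}\mid X^\top X=I_r\}$. The symbol $\dagger$ denotes the Hermitian conjugate, $\|\cdot\|$ the Euclidean or induced norm, and $\|\cdot\|_F$ the Frobenius norm. A symmetric matrix has eigenvalues $\lambda_1\ge\dots\ge\lambda_n$ and orthonormal eigenvectors $\psi_i$. We write $e_i$ for the standard basis vectors, $x_+=\max\{x,0\}$, and
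$$\Lambda=\begin{bmatrix}1&0\\0&-1\end{bmatrix},\qquad J=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\qquad \ell(x)=\log\left|\frac{1+x}{1-x}\right|\quad(x>0),$$
with $\ell(1)=\infty$. Note that $\ell(x)=\ell(1/x)\ge2\min\{x,1/x\}$.

## 2. Previous Works

The time-varying Oja flow is
$$\varepsilon\dot U=(I_n-UU^\top)A(t)U,\qquad U(0)=U_0\in\mathrm{St}(r,n).\tag{1}$$
We allow every $\varepsilon>0$. Convergence for constant $A$ is established in [5] through the linear equation
$$\dot Z=zA(t)Z,\qquad Z(0)=U_0.\tag{2}$$
For $z=1/\varepsilon$, the matrices $Z$ and $U$ have the same range, since $Z=UM$ with $\dot M=zU^\top AUM$, $M(0)=I_r$.

The tracking theorem of [4] treats $A(t)=\Psi(t)D(t)\Psi(t)^{-1}$ under five conditions, which we call **(O)**:

- $D$ is diagonal.
- $D$ is continuous, and the real parts of its first $r$ entries exceed those of the others by a uniform gap.
- $\Psi$, $\Psi^{-1}$ and their derivatives are continuous and bounded.
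- $\Psi^\dagger\Psi$ is constant.
- $\Psi^{-1}$ maps the set of orthonormal dominant frames to a fixed set.

Oja's discrete algorithm has been analyzed for stochastic streams with uniformly bounded drift [6, 7]. The closest results concern adversarial online PCA. Zheng [8] proved linear regret for every fixed step size, and [9] obtained nearly optimal regret by drawing one step size at random. The idea of randomizing the parameter thus already appears in [9]. These works compare with the best *fixed* direction. Here the target moves, the loss is measured against its energy, and the worst cases are exact.

Several of our tools come from mathematical physics. For a planar rotation, (2) is the Zakharov-Shabat system [10], and in that case the inequality in Theorem 5(ii) is a form of its classical trace formula. Proposition 1 uses the Darboux transformation [11]. Subharmonicity in a spectral parameter is familiar from [12]. Our optimal law is a reweighting of the soliton-condensate density of [13]. Lemma 4 is first-order adiabatic perturbation theory in Kato's frame [14], and Theorem 8 borrows the idea of ensemble control [15].

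We use two standard facts on $\mathbb H=\{\operatorname{Re}z>0\}$ [16].

- **(Riesz)** A smooth superharmonic function $h\ge0$ on $\mathbb H$ equals $u(z)+\int_{\mathbb H}\log\left|\frac{z+\bar\zeta}{z-\zeta}\right|m(d\zeta)$. Here $m$ has density $-\Delta h/2\pi$, and $u$ is harmonic with $0\le u\le h$.
- **(Herglotz)** A harmonic function $u\ge0$ on $\mathbb H$ satisfies $u(z)\ge c\operatorname{Re}z$, where $c=\lim_{x\to+\infty}u(x)/x$. Equality holds if $u$ vanishes continuously on the imaginary axis.

## 3. Main Results

For a continuous symmetric $A(t)$, define the **loss**
$$L_T(\varepsilon)=\int_0^T\Big(\sum_{i\le r}\lambda_i-\operatorname{Tr}[U^\top AU]\Big)dt .$$
Call $A$ **admissible** if $\gamma(t)=\lambda_r(t)-\lambda_{r+1}(t)>0$ for all $t\ge0$ and the dominant projector $\Pi=\sum_{i\le r}\psi_i\psi_i^\top$ is continuously differentiable. Its **energy** is
$$\mathcal E_T=\int_0^T\sum_{i\le r<j}\frac{(\psi_j^\top\dot\Pi\psi_i)^2}{\lambda_i-\lambda_j}\,dt\ \le\ \int_0^T\frac{\|\dot\Pi\|_F^2}{2\gamma}\,dt .$$
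Both quantities are nondecreasing in $T$, and we allow $T=\infty$. Unless stated otherwise, $U_0U_0^\top=\Pi(0)$.

The loss controls the tracking error. With $q_i=\|U^\top\psi_i\|^2$, its integrand is $\sum_{i\le r}\lambda_i(1-q_i)-\sum_{j>r}\lambda_jq_j$. Both $\sum_{i\le r}(1-q_i)$ and $\sum_{j>r}q_j$ equal $\frac12\|UU^\top-\Pi\|_F^2$. Hence
$$L_T(\varepsilon)\ge\int_0^T\frac{\gamma}{2}\|UU^\top-\Pi\|_F^2\,dt,$$
with equality when $n=2$.

We start from the planar example of [4] and let its speed vary. The **planar rotation** with speed $\omega(t)$ is $A=R\Lambda R^\top$, where $R(t)=\exp(-J\int_0^t\omega)$ and $r=1$. It satisfies (O) when $\omega$ is continuous and bounded, and $\mathcal E_T=\frac12\int_0^T\omega^2$. The vector $Y=R^\top Z$ and its polar angle $\theta$ obey
$$\dot Y=(z\Lambda+\omega J)Y,\qquad \dot\theta=-\omega-z\sin2\theta,\qquad \tfrac{d}{dt}\log\|Y\|=z\cos2\theta .\tag{3}$$
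Thus $\theta$ is the angle between $U$ and the dominant eigenvector. For $\|Y(0)\|=1$,
$$L_T(\varepsilon)=2\int_0^T\sin^2\theta\,dt=T-\varepsilon\log\|Y(T)\|.\tag{4}$$

**Proposition 1.** *Let $S=\{\varepsilon_1,\dots,\varepsilon_N\}$ consist of $N\ge1$ distinct positive numbers. There are $k_j>0$, arbitrarily close to $1/\varepsilon_j$, and a smooth speed $\omega(t)\to0$ whose planar rotation has $\mathcal E_\infty=\sum_j(k_j+1/\varepsilon_j)$ and the following properties.*

*(i) If $\varepsilon\in S$, then $\cos\theta(t)\to0$. The flow approaches the minor eigenvector, and $L_\infty(\varepsilon)=\infty$.*

*(ii) If $\varepsilon\notin S$, then $\sin\theta(t)\to0$ and*
$$L_\infty(\varepsilon)=\varepsilon\sum_{j=1}^N\log\frac{1+k_j\varepsilon}{|1-\varepsilon/\varepsilon_j|}.\tag{5}$$

*For $N=1$, any $k_1>1/\varepsilon_1$ is possible, with $\omega(t)=2k_1\operatorname{sech}(2k_1t-s)$ and $\tanh s=1/(k_1\varepsilon_1)$.*

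**Proof.** *Step 1: a factorization.* Put $z_j=1/\varepsilon_j$, $p(z)=\prod_j(z-z_j)$ and $v_N(z)=(c,p(z))^\top$. For small $c<0$,
$$v_N(-z)^\top v_N(z)=c^2+\prod_j(z_j^2-z^2)=\prod_j(k_j^2-z^2),$$
where $k_j>0$ and $k_j\to z_j$ as $c\to0$. For $N=1$, every $c<0$ is allowed.

Suppose that $v_j$ is a nowhere vanishing real vector polynomial with leading term $z^je_2$, and that $v_j(-z)^\top v_j(z)=\prod_{i\le j}(k_i^2-z^2)$. Then $v_j(k_j)\perp v_j(-k_j)$. Let $H_j$ be the reflection that fixes $v_j(-k_j)$ and reverses $v_j(k_j)$. The polynomial $(zI+k_jH_j)v_j(z)$ vanishes at $\pm k_j$. Dividing it by $z^2-k_j^2$ gives a polynomial $v_{j-1}$ with
$$v_j(z)=(zI-k_jH_j)v_{j-1}(z).$$
It has the same properties with $j-1$ in place of $j$. The recursion ends at $v_0=e_2$.

*Step 2: the speed.* Set $\omega_0=0$ and $W_0(t,z)=e^{-zt}e_2$. Given $\omega_{j-1}$, let $y_j$ solve (3) with speed $\omega_{j-1}$, $z=k_j$ and $y_j(0)=v_j(-k_j)$. Let $\alpha_j$ be its polar angle, and define
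$$H_j(t)=\begin{bmatrix}\cos2\alpha_j&\sin2\alpha_j\\ \sin2\alpha_j&-\cos2\alpha_j\end{bmatrix},\quad \omega_j=\omega_{j-1}+2k_j\sin2\alpha_j,\quad W_j=(zI-k_jH_j(t))W_{j-1}.$$
Then $H_j(0)=H_j$, $\omega_j$ is smooth and bounded, and
$$k_j(\Lambda H_j-H_j\Lambda)=(\omega_j-\omega_{j-1})J,\qquad H_jJ=-JH_j,\qquad \dot H_j=(\omega_j+\omega_{j-1})JH_j .$$
Comparing powers of $z$ shows that $X=zI-k_jH_j(t)$ satisfies
$$\dot X+X(z\Lambda+\omega_{j-1}J)=(z\Lambda+\omega_jJ)X .$$
So $W_j$ solves (3) with speed $\omega_j$. Moreover, $W_j(0,z)=v_j(z)\neq0$ and $\|W_j\|=O(e^{-zt})$.

*Step 3: limiting directions.* Fix $z>0$ and a nonzero solution $Y$ for the speed $\omega_j$. By (3),
$$\log\frac{\|Y(T)\|}{\|Y(0)\|}=zT-2z\int_0^T\sin^2\theta\,dt=-zT+2z\int_0^T\cos^2\theta\,dt .$$
If $Y$ is a multiple of $W_j$, then $\cos^2\theta$ is integrable. Otherwise $\det[Y,W_j]$ is a nonzero constant, so $e^{-zt}\|Y\|$ is bounded away from zero and $\sin^2\theta$ is integrable. As $\dot\theta$ is bounded, the integrable function tends to zero in each case.

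The solution $y_j$ is not a multiple of $W_{j-1}(\cdot,k_j)$. Otherwise $H_j$ would fix $v_{j-1}(k_j)$, which gives $v_j(k_j)=0$. Hence $H_j(t)\to\Lambda$ for every $j$. It follows that $\omega:=\omega_N\to0$ and $e^{zt}W_N\to\prod_j(z+k_j)\,e_2$.

For $Y(0)=e_1$ we have $\det[Y,W_N]=p(z)$. This proves both claims about $\theta$. If $p(z)\ne0$, it also gives $e^{-zT}\|Y(T)\|\to|p(z)|/\prod_j(z+k_j)$, and (5) follows from (4).

*Step 4: the energy.* By (3), $\frac12(\omega_j^2-\omega_{j-1}^2)=k_j\frac{d}{dt}\cos2\alpha_j$. Therefore $\mathcal E_\infty=\sum_jk_j(1-\cos2\alpha_j(0))$. The coefficient of $z^{N-1}$ in the second entry of $v_N$ gives $\sum_jk_j\cos2\alpha_j(0)=-\sum_jz_j$, which proves the energy formula. For $N=1$, solving $\dot\alpha_1=-k_1\sin2\alpha_1$ gives the stated speed. ∎

This does not contradict the existence of a good $\varepsilon$ asserted in [4]. It shows that success at one value does not carry over to smaller values.

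Choosing another initial direction does not prevent such failures, as an elliptic return map of the kind used in [8] shows. Fix $\varepsilon$, and scale a smooth pulse $\omega$ supported in $(0,1)$ so that $\theta(0)=0$ leads to $\theta(1)=-\pi/2$. Its transition matrix $M$ has $M_{11}=0$. Repeat the pulse with period $1+\tau$. The monodromy matrix has determinant $1$ and trace $e^{-z\tau}M_{22}$, so it is elliptic for large $\tau$. By (4), $L_T/T\to1$ from every initial direction, although $\lim_T\mathcal E_T/T=O(1/\tau)$.

For $N=1$ and $k_1\downarrow k=1/\varepsilon_1$, the loss (5) tends to $\varepsilon\ell(k\varepsilon)$ and the energy tends to $2k$. Up to an additive constant, these curves generate the losses of all symmetric systems.

**Lemma 2.** *Let $A$ be continuous and symmetric on $[0,T]$, $T<\infty$, and let $U_0\in\mathrm{St}(r,n)$ be arbitrary. There are $c\ge0$ and a nonnegative measure $\nu$ on $(0,\infty)$ such that*
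$$L_T(\varepsilon)=c+\int_0^\infty\varepsilon\,\ell(k\varepsilon)\,\nu(dk)\qquad\text{for all }\varepsilon>0.\tag{6}$$

**Proof.** For complex $z$, the solution of (2) has full rank and is entire in $z$. Let $P_Z$ be the orthogonal projector onto its range. Since $A$ is symmetric, $\frac{d}{dt}\frac12\log\det Z^\dagger Z=\operatorname{Re}z\,\operatorname{Tr}[AP_Z]$. With $\sigma_T=\int_0^T\sum_{i\le r}\lambda_i\,dt$, put
$$h(z)=\sigma_T\operatorname{Re}z-\tfrac12\log\det Z(T)^\dagger Z(T)=\operatorname{Re}z\int_0^T\Big(\sum_{i\le r}\lambda_i-\operatorname{Tr}[AP_Z]\Big)dt .\tag{7}$$
Then $L_T(\varepsilon)=\varepsilon h(1/\varepsilon)$. The function $h$ vanishes on the imaginary axis, and it is nonnegative on $\mathbb H$ by Ky Fan's maximum principle.

By the Cauchy-Binet formula, $\det Z^\dagger Z$ is a sum of squared moduli of entire functions with no common zero. Its logarithm is smooth and subharmonic, so $h$ is smooth and superharmonic. The Riesz and Herglotz theorems give, for real $x>0$,
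$$h(x)=cx+\int_{\mathbb H}\log\left|\frac{x+\zeta}{x-\zeta}\right|m(d\zeta),$$
where $m$ gives no mass to the real axis.

For nonreal $\zeta$, let $C_\zeta(k)=|\operatorname{Im}\zeta|/(\pi|k-\zeta|^2)$. Poisson's formula $\log|x-\zeta|=\int_{\mathbb R}C_\zeta(k)\log|x-k|\,dk$ holds for every real $x$. Applying it at $x$ and $-x$ gives
$$\log\left|\frac{x+\zeta}{x-\zeta}\right|=\int_0^\infty\big(C_\zeta(k)-C_\zeta(-k)\big)\,\ell(k/x)\,dk .$$
The bracket is nonnegative for $\zeta\in\mathbb H$. Let $\nu$ have density $\int(C_\zeta(k)-C_\zeta(-k))\,m(d\zeta)$, and apply Tonelli's theorem. ∎

For $\varepsilon_0>0$, let $\mu_*$ be the law of
$$\varepsilon=\frac{\varepsilon_0}{\cos\varphi},\qquad\text{where $\varphi$ has density $\tfrac4\pi\cos^2\varphi$ on $(0,\pi/2)$.}$$
We shall use the identity
$$\int_0^{\pi/2}\ell\Big(\frac{s}{\cos\varphi}\Big)\cos\varphi\,d\varphi=\pi\Big(s-\sqrt{(s^2-1)_+}\Big),\qquad s>0.\tag{8}$$
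To verify it, write $s=(w+w^{-1})/2$ with $|w|\le1$. The left side equals $-\int_0^\pi\log|s-\cos\varphi|\cos\varphi\,d\varphi$. The Fourier series
$$\log|s-\cos\varphi|=-\log|2w|-2\sum_{j\ge1}j^{-1}\operatorname{Re}(w^j)\cos j\varphi$$
shows that this integral is $\pi\operatorname{Re}w$, as claimed. With $s=k\varepsilon_0$, we obtain
$$\mathbb E_{\mu_*}[\varepsilon\ell(k\varepsilon)]=4\varepsilon_0\Big(s-\sqrt{(s^2-1)_+}\Big)\le4\varepsilon_0\min\{s,1/s\},\tag{9}$$
with equality for $s\le1$.

The first consequence limits what a smaller parameter can gain on any given system. It needs no gap and no differentiability.

**Theorem 3.** *Under the assumptions of Lemma 2, for all $0<\varepsilon'\le\varepsilon_0$,*
$$L_T(\varepsilon')\ \ge\ \frac12\Big(\frac{\varepsilon'}{\varepsilon_0}\Big)^2\,\mathbb E_{\mu_*}[L_T(\varepsilon)].$$

**Proof.** For $s=k\varepsilon_0$,
$$\varepsilon'\ell(k\varepsilon')\ge2\varepsilon'\min\Big\{k\varepsilon',\frac1{k\varepsilon'}\Big\}\ge\frac{2\varepsilon'^2}{\varepsilon_0}\min\{s,1/s\}.$$
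By (9), the claim holds for each curve $\varepsilon\ell(k\varepsilon)$. It also holds for a nonnegative constant. Now use (6). ∎

The next lemma identifies the energy as the leading coefficient of the loss. Its proof is in the Appendix.

**Lemma 4.** *Let $A$ be admissible and $T<\infty$. Then $L_T(\varepsilon)/\varepsilon^2\to\mathcal E_T$ as $\varepsilon\to0$. Moreover, there is $Q_1\in\mathrm{St}(r,n)$ with $Q_1Q_1^\top=\Pi(T)$ such that*
$$a_T(z)=e^{-z\sigma_T}\det\big(Q_1^\top Z(T)\big)$$
*satisfies $x(1-a_T(x))\to\mathcal E_T$ as $x\to+\infty$. If $\mathcal E_T=0$, then $a_T\equiv1$.*

We can now settle deterministic tuning.

**Theorem 5.** *Let $0<\mathcal E<\infty$. Consider admissible matrices of all sizes and all ranks $r$ with $\mathcal E_\infty\le\mathcal E$, and start the flow on the dominant subspace.*

*(i) For each $\varepsilon>0$,*
$$\sup_AL_\infty(\varepsilon)=\begin{cases}\varepsilon\log\dfrac{2+\varepsilon\mathcal E}{2-\varepsilon\mathcal E},&\varepsilon\mathcal E<2,\\[2mm] \infty,&\varepsilon\mathcal E\ge2.\end{cases}$$

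*(ii) The failure set $S(A)=\{\varepsilon\mid L_\infty(\varepsilon)=\infty\}$ satisfies*
$$\sum_{\varepsilon\in S(A)}\frac2\varepsilon\le\mathcal E .$$
*Conversely, every finite set with $\sum2/\varepsilon<\mathcal E$ is the failure set of a planar rotation that satisfies (O) and has energy at most $\mathcal E$.*

**Proof.** The function $a_T$ is entire and real on the real axis. By (7), $|a_T|\le e^{-h}\le1$ on $\mathbb H$.

If $\mathcal E_T>0$, then $a_T$ is nonconstant by Lemma 4, so $F=(1+a_T)/(1-a_T)$ has positive real part on $\mathbb H$. Since $F(x)/x\to2/\mathcal E_T$, the Herglotz theorem gives $F(x)\ge2x/\mathcal E_T$. Hence
$$a_T(x)\ge\frac{2x-\mathcal E_T}{2x+\mathcal E_T}\ge\frac{2x-\mathcal E}{2x+\mathcal E}\qquad(x>0).\tag{10}$$
This also holds if $\mathcal E_T=0$.

The upper bound in (i) follows from (10) and $L_T(\varepsilon)\le-\varepsilon\log|a_T(1/\varepsilon)|$. For the lower bound, use Proposition 1 with $N=1$, $1/\varepsilon_1<\mathcal E/2$ and $k_1=\mathcal E-1/\varepsilon_1$. If $\varepsilon\mathcal E>2$, take $\varepsilon_1=\varepsilon$. Otherwise let $1/\varepsilon_1\uparrow\mathcal E/2$ in (5).

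For (ii), Montel's theorem gives a locally uniform limit $a$ of $a_T$ on $\mathbb H$ along a sequence $T\to\infty$. Since $|a_T(1/\varepsilon)|\le e^{-L_T(\varepsilon)/\varepsilon}$, the limit vanishes at $1/\varepsilon$ for every $\varepsilon\in S(A)$. Take finitely many distinct such points $z_j$. The Schwarz lemma and (10) give, for large $x$,
$$\frac{2x-\mathcal E}{2x+\mathcal E}\le a(x)\le\prod_j\frac{x-z_j}{x+z_j}.$$
Comparing the terms of order $1/x$ yields $2\sum_jz_j\le\mathcal E$. The converse is Proposition 1, with $\omega=0$ for the empty set. ∎

The failure set is therefore countable, which suggests drawing $\varepsilon$ at random. The parameter is drawn once and held constant, and $A$ does not depend on the outcome.

**Theorem 6.** *Let $\mu$ be a probability law on $(0,\infty)$, and start the flow on the dominant subspace. Let $K(\mu)$ be the supremum of $\mathbb E_\mu[L_T(\varepsilon)]/\mathcal E_T$ over all $n$, $r$, $T$ and admissible $A$ with $0<\mathcal E_T<\infty$.*

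*(i) We have*
$$K(\mu)=\sup_{k>0}\frac1{2k}\,\mathbb E_\mu\left[\varepsilon\log\left|\frac{1+k\varepsilon}{1-k\varepsilon}\right|\right].\tag{11}$$
*Planar rotations satisfying (O) give the same supremum. In particular, $K(\mu)=\infty$ if $\mu$ has an atom.*

*(ii) If $\varepsilon\ge\varepsilon_0$ almost surely, then $K(\mu)\ge2\varepsilon_0^2$.*

*(iii) For every $\mu$, $\;K(\mu)\,(\mathbb E_\mu[1/\varepsilon])^2\ge128/(9\pi^2)$.*

*The law $\mu_*$ attains equality in both (ii) and (iii).*

**Proof.** (i) Let $T<\infty$, divide (6) by $\varepsilon^2$, and let $\varepsilon\to0$. Lemma 4 and Fatou's lemma give $c=0$ and $\int2k\,\nu(dk)\le\mathcal E_T$. Averaging (6) over $\mu$ proves "$\le$" in (11). Monotone convergence extends this to $T=\infty$.

For "$\ge$", use Proposition 1 with $N=1$ and $\varepsilon_1=1/k$. Then $L_\infty(\varepsilon)\ge\varepsilon\ell(k\varepsilon)$ for all $\varepsilon$, and $\mathcal E_\infty\downarrow2k$ as $k_1\downarrow k$.

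(ii) Write $K=K(\mu)$, which is positive, and assume it is finite. For $b>0$, (11) gives $\mathbb E_\mu[\varepsilon\ell(b\varepsilon\cos\varphi)]\le2Kb\cos\varphi$. Multiply by $\cos\varphi$ and integrate over $(0,\pi/2)$. By (8) with $s=1/(b\varepsilon)$,
$$1-\mathbb E_\mu\sqrt{(1-b^2\varepsilon^2)_+}\ \le\ \frac{Kb^2}{2}.\tag{12}$$
At $b=1/\varepsilon_0$ the square root vanishes, which proves (ii).

(iii) By (12), $\mathbb E_\mu\sqrt{(1-b^2\varepsilon^2)_+}\ge(1-Kb^2/2)_+$. Integration over $b>0$ gives $\frac\pi4\mathbb E_\mu[1/\varepsilon]\ge\frac23\sqrt{2/K}$, which is (iii).

Finally, (9) gives $K(\mu_*)=2\varepsilon_0^2$, and a direct integration gives $\mathbb E_{\mu_*}[1/\varepsilon]=8/(3\pi\varepsilon_0)$. ∎

The same family of laws is thus optimal whether one limits the maximal or the mean stiffness $1/\varepsilon$. Lemma 4 predicts a loss of $\varepsilon_0^2\mathcal E_T$ at $\varepsilon=\varepsilon_0$. The actual loss can exceed this prediction by any factor, whereas the expected loss under $\mu_*$ exceeds it by at most a factor of two. Letting $\varepsilon'\to0$ also shows that the constant $1/2$ in Theorem 3 cannot be increased.

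The uniform rotation of [4] is a worst case for $\mu_*$. For $\omega\equiv b$, the matrix in (3) has eigenvalues $\pm\sqrt{z^2-b^2}$. The left side of (12) is then the long-run expected loss per unit time, and $b^2/2$ is the energy per unit time. For $\mu_*$, equality holds in (12) for every $b\le1/\varepsilon_0$.

The guarantee tolerates an initial error, at the cost of a larger constant.

**Corollary 7.** *Let $A$ be admissible, and let $\bar U\in\mathrm{St}(r,n)$ span the dominant subspace at time $0$. If $U_0\in\mathrm{St}(r,n)$ satisfies $|\det(\bar U^\top U_0)|=\cos\theta_0$ with $0\le\theta_0\le\pi/6$, then*
$$\mathbb E_{\mu_*}[L_T(\varepsilon)]\le3\varepsilon_0\theta_0^2+12\varepsilon_0^2\mathcal E_T .$$

**Proof.** We may take $T<\infty$. Put $x=\max\{1/\varepsilon_0,8\mathcal E_T\}$ and $\chi=2\arctan\sqrt{\mathcal E_T/(2x)}$, so that $\chi^2\le2\mathcal E_T/x\le1/4$.

Let $M$ be $e^{-x\sigma_T}$ times the $r$th exterior power of the transition matrix of (2) at $z=x$. Since (7) is nonnegative for every initial frame, $\|M\|\le1$. Let $\bar u,u,q$ be the unit exterior products of the columns of $\bar U,U_0,Q_1$, where $Q_1$ comes from Lemma 4 applied to $\bar U$. Choose the sign of $u$ so that $\bar u^\top u=\cos\theta_0$.

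By (10), the vector $M^\top q$ has a component of at least $\cos\chi$ along $\bar u$, and its norm is at most one. For the flow started at $U_0$, it follows that
$$e^{-h(x)}=\|Mu\|\ge q^\top Mu\ge\cos(\chi+\theta_0).$$
Since $-\log\cos s\le\frac23s^2$ on $[0,\pi/3]$, we get $xh(x)\le\frac43(x\theta_0^2+2\mathcal E_T)$. Theorem 3 with $\varepsilon'=1/x$ gives $\mathbb E_{\mu_*}[L_T]\le2\varepsilon_0^2xh(x)$. Now use $x\theta_0^2\le\theta_0^2/\varepsilon_0+8(\pi/6)^2\mathcal E_T$. ∎

The class (O) also contains nonsymmetric matrices. There, a motion of bounded energy can defeat a whole interval of parameters at once.

**Theorem 8.** *For $0<\varepsilon_1<\varepsilon_2$ there is $M<\infty$ with the following property. For every $\tau>0$ there is a smooth bounded normal $A(t)\in\mathbb R^{3\times3}$, satisfying (O) with $r=1$, such that:*

*(i) its eigenvalues are $1$ and $-1\pm i\beta(t)$, where $\sup|\beta|$ may depend on $\tau$;*

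*(ii) $\Psi$ is unitary, $\|\dot\Psi\|\le M$ on $[0,1]$, and $\Psi$ is constant afterwards;*

*(iii) for every $\varepsilon\in[\varepsilon_1,\varepsilon_2]$, the flow started on the dominant eigenline makes an angle of at least $\pi/4$ with that line throughout $[1,1+\tau]$.*

**Proof.** Identify $\mathbb R^3$ with $\mathbb R\times\mathbb C$. Given smooth $b(t)\in\mathbb C\cong\mathbb R^2$ and $\Phi(t)\in\mathbb R$, set $\beta=\dot\Phi$ and
$$\dot Q=Q\begin{bmatrix}0&-b^\top\\ b&0\end{bmatrix},\quad Q(0)=I_3,\qquad A=Q\,\mathrm{diag}(1,-1+i\beta)\,Q^\top .$$
Here $-1+i\beta$ stands for a real $2\times2$ block. We can take $\Psi$ to be $Q$ times a constant unitary matrix, so $\|\dot\Psi\|=|b|$. The conditions (O) hold if $b$ is bounded.

Write $Q^\top Z=(y,e^{iz\Phi}\xi)$. Then $(y,\xi)(0)=(1,0)$ and
$$\dot y=zy+\operatorname{Re}(\bar b_z\xi),\qquad\dot\xi=-z\xi-b_zy,\qquad b_z=be^{-iz\Phi}.\tag{13}$$
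The effective speed $b_z$ depends on $z$. We use this to give each $z\in\mathcal I=[1/\varepsilon_2,1/\varepsilon_1]$ its own pulse.

Fix a smooth $f\ge0$ supported in $(0,1)$ with $\int f=1$. Consider (3) with $\omega=wf$ and $\theta(0)=0$. The value $\theta(1)$ vanishes at $w=0$ and is at most $z-w$. The variational equation gives $\partial_w\theta(1)<0$. Hence $\theta(1)=-\pi/2$ for a unique $w(z)$, which is smooth in $z>0$. With $b_z$ replaced by $w(z)f$, the solution of (13) has $y(1)=0$ and $|\xi(1)|\ge e^{-z}$.

After a smooth cutoff, Fourier inversion gives $w(z)=\int g(s)e^{-izs}ds$ on $\mathcal I$ for a Schwartz function $g$. Put $M_0=\|g\|_{L^1}+1$. For any $\delta>0$, a Riemann sum $\sum_jc_je^{-izs_j}$ with $c_j\ne0$ and $\sum|c_j|\le M_0$ is within $\delta$ of $w$ on $\mathcal I$.

Define $1$-periodic step functions by $(q,\phi)=(M_0c_j/|c_j|,\,s_j)$ on consecutive intervals of lengths $|c_j|/M_0$, and by $(0,0)$ on the rest of the period. After mollification they are smooth, $|q|\le M_0$, and
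$$\Big|\int_0^1qe^{-iz\phi}dt-w(z)\Big|\le2\delta\qquad(z\in\mathcal I).$$

Choose $b(t)=f(t)q(mt)$ and $\Phi(t)=\phi(mt)$. Then (i) and (ii) hold with $M=M_0\max f$. Integration by parts gives
$$\sup_{t\le1,\ z\in\mathcal I}\Big|\int_0^t(b_z-w(z)f)\,ds\Big|\le2\delta+O(1/m).$$
The coefficients of (13) are bounded independently of $\delta$ and $m$. A further integration by parts in the variation-of-constants formula shows that the solutions for $b_z$ and $w(z)f$ differ at $t=1$ by $O(\delta+1/m)$, uniformly on $\mathcal I$.

For small $\delta$ and large $m$, we thus have $|y(1)|/|\xi(1)|\le e^{-2\tau/\varepsilon_1}$ on $\mathcal I$. For $t\ge1$ this ratio is multiplied by $e^{2z(t-1)}$, so it stays at most one until $t=1+\tau$. ∎

Every law gives positive mass to some interval $[\varepsilon_1,\varepsilon_2]$. For every law, therefore, the expected integral of the squared tracking error is unbounded over systems in (O) with gap $2$ and $\int\|\dot\Psi\|^2dt\le M^2$.

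## 4. An Exactly Solvable Experiment

The experiment in [4] plots $\operatorname{Tr}P_\varepsilon/\operatorname{Tr}P$, where $P_\varepsilon$ and $P$ are the error covariances of the low-rank and the full filter. We compute the limit of this ratio for
$$dx=A(t)x\,dt+dw,\qquad dy=x\,dt+dv .$$
Here $A$ is given by Proposition 1, and $w,v$ are independent standard Wiener processes in $\mathbb R^2$.

There is one unstable eigenvalue, so the rule in [4] selects $r=1$. As $A$ is symmetric, the two Oja flows used there coincide. The filter becomes
$$d\tilde x=A\tilde x\,dt+P_rUU^\top(dy-\tilde x\,dt),\qquad\dot P_r=2P_r\cos2\theta+1-P_r^2,\quad P_r(0)\ge0 .$$

**Proposition 9.** *For this system and any initial covariances,*
$$\lim_{t\to\infty}\frac{\operatorname{Tr}P_\varepsilon(t)}{\operatorname{Tr}P(t)}=\begin{cases}\dfrac12+\dfrac{3}{4\sqrt2}\approx1.03,&\varepsilon\notin S,\\[2mm]\infty,&\varepsilon\in S.\end{cases}$$
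*The divergence is exponential.*

**Proof.** We work in the rotating frame, which preserves traces. Put $\bar P=\Lambda+\sqrt2I$, $\Delta=P-\bar P$ and $B=\Lambda+\omega J-\frac12(P+\bar P)$. The full Riccati equation gives
$$\dot\Delta=B\Delta+\Delta B^\top+\omega(J\bar P-\bar PJ).$$
Since $B+B^\top\le(1-\sqrt2)I$ and $\omega\to0$, we get $\operatorname{Tr}P\to2\sqrt2$.

With $u=(\cos\theta,\sin\theta)^\top$ and $F=\Lambda+\omega J-P_ruu^\top$, the low-rank error covariance obeys
$$\dot P_\varepsilon=FP_\varepsilon+P_\varepsilon F^\top+I+P_r^2uu^\top .$$
If $\cos2\theta\to\pm1$, scalar comparison gives $P_r\to\sqrt2\pm1$.

For $\varepsilon\notin S$, we have $F\to\mathrm{diag}(-\sqrt2,-1)$. Hence $P_\varepsilon\to\mathrm{diag}(1+\sqrt2,\frac12)$, which gives the stated ratio.

For $\varepsilon\in S$, we have $F\to\mathrm{diag}(1,-\sqrt2)$. Let $W=\mathrm{diag}(1,-\frac12)$ and $d=\operatorname{Tr}[WP_\varepsilon]$. Then
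$$WF+F^\top W\to\mathrm{diag}(2,\sqrt2),\qquad\operatorname{Tr}[W(I+P_r^2uu^\top)]\to\sqrt2-1 .$$
For large $t$, therefore, $\dot d\ge\operatorname{Tr}P_\varepsilon+0.4\ge d_++0.4$. So $d$ grows exponentially, and so does $\operatorname{Tr}P_\varepsilon\ge d$. ∎

As a concrete case, take $\omega(t)=25\operatorname{sech}(25t-\log3)$. This is Proposition 1 with $S=\{0.1\}$, $k_1=12.5$ and $\mathcal E_\infty=22.5$. The three parameters tested in [4] give the following values.

| $\varepsilon$ | $L_\infty(\varepsilon)$ | limit of $\operatorname{Tr}P_\varepsilon/\operatorname{Tr}P$ |
|---|---|---|
| $1$ | $\log1.5$ | $\approx1.03$ |
| $0.1$ | $\infty$ | $\infty$ |
| $0.01$ | $0.01\log1.25$ | $\approx1.03$ |

Permanent failure occurs only at the isolated value $0.1$. Nearby values recover, with a loss that grows like $0.1\log(1/|\varepsilon-0.1|)$.

## 5. Conclusion

The peak-speed condition behind the tracking theorem of [4] cannot be replaced by a long-run mean-square condition for any deterministic constant $\varepsilon$. For symmetric matrices with a gap, it can be replaced once $\varepsilon$ is randomized. With an exact start and $\varepsilon\ge\varepsilon_0$, the best bound on the expected loss that is proportional to the energy is $2\varepsilon_0^2\mathcal E_T$. For normal matrices, the gap and the energy alone give no bound.

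We have not treated parameters that adapt in time, nonsymmetric matrices with a prescribed norm bound, or the expected filter covariance under random tuning.

## Appendix A. Proof of Lemma 4

Choose an orthogonal matrix $Q(0)=[U_0,U_\perp]$, and solve $\dot Q=(\dot\Pi\Pi-\Pi\dot\Pi)Q$. Differentiating $\Pi^2=\Pi$ shows that $Q=[Q_1,Q_2]$ is orthogonal with $Q_1Q_1^\top=\Pi$, and that
$$Q^\top AQ=\begin{bmatrix}A_1&0\\0&A_2\end{bmatrix},\qquad Q^\top\dot Q=\begin{bmatrix}0&-B^\top\\B&0\end{bmatrix},\qquad B=Q_2^\top\dot\Pi Q_1 .$$
The frame in the statement is $Q_1(T)$.

The operator $\mathcal S(t)X=XA_1-A_2X$ is self-adjoint for the Frobenius inner product. Its eigenvalues are $\lambda_i-\lambda_j$ for $i\le r<j$, and they are at least $\gamma_0=\min_{[0,T]}\gamma>0$. With the continuous function $F=\mathcal S^{-1}B$, we have $\mathcal E_T=\int_0^T\operatorname{Tr}[B^\top F]\,dt$.

The blocks of $Y=Q^\top Z$ satisfy
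$$\dot Y_1=zA_1Y_1+B^\top Y_2,\qquad\dot Y_2=zA_2Y_2-BY_1,\qquad Y_1(0)=I_r,\quad Y_2(0)=0 .$$
If $\mathcal E_T=0$, then $B\equiv0$. Hence $Y_2\equiv0$, $a_T\equiv1$ and $L_T\equiv0$.

Otherwise let $b=\max_{[0,T]}\|B\|_F>0$, and take a real $z=x>2b/\gamma_0$. As long as $Y_1$ is invertible, $X=Y_2Y_1^{-1}$ obeys
$$\dot X=-x\mathcal SX-B-XB^\top X,\qquad X(0)=0 .$$
Thus $\frac{d}{dt}\|X\|_F\le-x\gamma_0\|X\|_F+b(1+\|X\|_F^2)$ where $X\ne0$. The right side is negative at $\|X\|_F=2b/(x\gamma_0)$, so this level is never exceeded. Since $\dot Y_1=(xA_1+B^\top X)Y_1$, the matrix $Y_1$ stays invertible on $[0,T]$. Liouville's formula and (7) give
$$\log a_T(x)=\int_0^T\operatorname{Tr}[B^\top X]\,dt,\qquad h(x)=-\log a_T(x)-\tfrac12\log\det\big(I+X(T)^\top X(T)\big).\tag{14}$$

Let $\Gamma(t,s)$ be the transition operator of $-x\mathcal S$. It satisfies $\|\Gamma(t,s)\|\le e^{-x\gamma_0(t-s)}$ and $\int_0^tx\Gamma(t,s)\mathcal S(s)\,ds=I-\Gamma(t,0)$. Variation of constants yields
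$$xX(t)=-(I-\Gamma(t,0))F(t)-\int_0^tx\Gamma(t,s)\mathcal S(s)\big(F(s)-F(t)\big)ds+O(x^{-2}).$$
By continuity of $F$, we have $xX(t)\to-F(t)$ for each $t\in(0,T]$, and the convergence is bounded. The first equation in (14) now gives $x\log a_T(x)\to-\mathcal E_T$, so $x(1-a_T(x))\to\mathcal E_T$. The last term in (14) is $O(x^{-2})$, so $xh(x)\to\mathcal E_T$ as well. Finally, $L_T(\varepsilon)/\varepsilon^2=xh(x)$ for $x=1/\varepsilon$. ∎

## References

[1] S. Bonnabel and R. Sepulchre, "The geometry of low-rank Kalman filters," arXiv:1203.4049, 2012.

[2] D. Tsuzuki and K. Ohki, "Low-rank approximated Kalman-Bucy filters using Oja's principal component flow for linear time-invariant systems," arXiv:2403.03104, 2024.

[3] M. Tranninger, R. Seeber, M. Steinberger, M. Horn and C. Pötzsche, "Detectability conditions and state estimation for linear time-varying and nonlinear systems," arXiv:2106.13461, 2021.

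[4] K. Ohki, "On the Oja-flow-based low-rank approximation of Kalman-Bucy filters for linear time-varying systems," arXiv:2607.29034, 2026.

[5] D. Tsuzuki and K. Ohki, "Global convergence of Oja's component flow for general square matrices and its applications," arXiv:2510.00801, 2025.

[6] D. Bienstock, M. Jeong, A. Shukla and S.-Y. Yun, "Robust streaming PCA," arXiv:1902.03223, 2019.

[7] X. Luo et al., "Ori: Drift-aware streaming $k$-PCA for very low-rank LLM training," arXiv:2610.22794, 2026.

[8] Z. Zheng, "Linear regret for Oja's algorithm under oblivious rank-one rewards," arXiv:2612.14446, 2026.

[9] "Nearly optimal online PCA with linear memory," arXiv:2612.21107, 2026.

[10] V. E. Zakharov and A. B. Shabat, "Exact theory of two-dimensional self-focusing and one-dimensional self-modulation of waves in nonlinear media," *Soviet Physics JETP*, 34, 62–69, 1972.

[11] V. B. Matveev and M. A. Salle, *Darboux Transformations and Solitons*, Springer, 1991.

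[12] W. Craig and B. Simon, "Subharmonicity of the Lyaponov index," *Duke Mathematical Journal*, 50, 551–560, 1983.

[13] G. El and A. Tovbis, "Spectral theory of soliton and breather gases for the focusing nonlinear Schrödinger equation," arXiv:1910.05732, 2019.

[14] T. Kato, "On the adiabatic theorem of quantum mechanics," *Journal of the Physical Society of Japan*, 5, 435–439, 1950.

[15] J.-S. Li and N. Khaneja, "Control of inhomogeneous quantum ensembles," *Physical Review A*, 73, 030302, 2006.

[16] D. H. Armitage and S. J. Gardiner, *Classical Potential Theory*, Springer, 2001.
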